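\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Finite Sample Identification of Continuous-time Linear Systems:\\ A Proof by One Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear system that runs in continuous time can be learned from snapshots taken at a fixed rate. Zhou, Li and Zhang showed that least squares, followed by a matrix logarithm, recovers a stable system from one trajectory of length $T$ with error $\mathcal{O}(\sqrt{\log(1/\delta)/T})$. We give a short, self-contained proof of their theorem for the same estimator. We integrate the exponential of the gain in squared loss against a convex weight, bound the integral from above by Markov's inequality, and bound it from below by Jensen's inequality. The proof needs no separate eigenvalue bound for a Gram matrix, no self-normalized martingale theorem and no covering argument. Its constants are explicit, and the stability margin and the initial state enter only through logarithms.
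\end{abstract}

\section{Introduction}

A controller is usually designed from a model, and the model has to be estimated from data. For a linear system the natural estimator is least squares. Its finite sample analysis is delicate when the data come from one trajectory, because the noise of each step becomes part of every later regressor.

In discrete time, the standard analysis writes the error as a product of two random matrices and treats them separately~\cite{simchowitz,sarkar,jedra,tutorial}. One factor is a self-normalized martingale. The other is controlled by the smallest eigenvalue of the Gram matrix of the states. The latter is usually the harder part: one proves a tail bound in each fixed direction and makes it uniform with a net.

Zhou, Li and Zhang~\cite{zlz} carried this theory over to continuous-time systems observed at $\mathcal{O}(T)$ instants. Their main theorem \cite[Theorem~2]{zlz} gives the rate $T^{-1/2}$ for both system matrices. Its proof invokes the small-ball theorem of~\cite{simchowitz} and two random matrix bounds from~\cite{dean}. It then uses a truncated martingale and two further nets to control the interaction between states and inputs. This raises a question:

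\begin{center}
\emph{Can the estimation error be bounded directly, without estimating any of these random matrices?}
\end{center}

It can, given only a crude bound on the mean square of the states. A fixed wrong parameter is very unlikely to fit the data as well as the true one. If it does fit, then so do its neighbours, because the loss is quadratic. One integral over the parameter space turns these two observations into an error bound.

Our contributions are the following.
\begin{enumerate}
\item We prove an inequality for least squares with dependent Gaussian data (Lemma~\ref{lem:ls}). It bounds the prediction error and the parameter error together, and it covers approximate solutions. Its proof uses Gaussian integrals and the inequalities of Markov and Jensen.
\item Applying this inequality once for each system matrix, we obtain \cite[Theorem~2]{zlz} in full (Theorem~\ref{thm:main}). No result of~\cite{zlz} or of the identification literature is used.
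\item The same proof gives slightly more. The required running time is logarithmic in the initial state and linear, instead of quadratic, in $\log(1/\delta)$.
\end{enumerate}

\section{Related Works}

\paragraph{System Identification}
Nearly optimal single-trajectory bounds were proved by Simchowitz et al.~\cite{simchowitz} and by Sarkar and Rakhlin~\cite{sarkar}; see~\cite{tutorial} for an exposition and~\cite{zhoutu} for recent sharp bounds. The simplest earlier proofs that we know are those of Jedra and Proutiere~\cite{jedra} and Ziemann~\cite{ziemannnote}. The first controls the Gram matrix by the Hanson--Wright inequality and a net. The second controls it by Gaussian Laplace transforms and two nets. Both then apply the self-normalized bound of~\cite{abbasi} on another net. Both concern systems without inputs, so the estimator of~\cite{zlz} would need a further argument for the input matrix. Lemma~\ref{lem:ls} replaces all of these steps.

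\paragraph{Exponential Moment Methods}
Bounding an estimator through fractional moments of the likelihood ratio is classical~\cite{ibragimov,zhang}. Ziemann~\cite{ziemanninfo} used this idea to avoid the Gram matrix in linear autoregression, and that note is the closest to ours in aim. It bounds the expected error by a mutual information, which is controlled for finite model classes or after discretization. Related Hellinger arguments for many trajectories appear in~\cite{shekhtman}, and direct exponential bounds for scalar autoregression in~\cite{bercu}.

Several of our ingredients are borrowed. The quadratic process that we exponentiate is an offset process in the sense of~\cite{liang}. Integrating over its parameter is the method of mixtures~\cite{pena,abbasi}. Smoothing with a Gaussian in place of a net is familiar from PAC-Bayesian arguments such as~\cite{oliveira}. Inequality~\eqref{eq:gauss} is an exponentially tilted form of \cite[Lemma~5.2]{ziemannnote}, which is credited there to Tu and Boczar, and we iterate it along the trajectory as that paper does. The step that we have not seen elsewhere is to mix against a \emph{growing convex} weight, so that Jensen's inequality extracts the parameter error from the mixture.

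\section{Problem Setups and Notations}

\subsection{Linear Dynamical Systems}

The state $X_t\in\R^d$ and the input $U_t\in\R^p$ satisfy
\[
dX_t=AX_t\,dt+BU_t\,dt+dW_t ,
\]
where $W$ is a standard Brownian motion and the initial state $X_0$ is fixed. The matrices $A$ and $B$ are unknown. We write $\alpha(A)$ for the largest real part of an eigenvalue of $A$.

\subsection{Finite Observation}

Fix $h>0$. We observe $x_k=X_{kh}$ and hold the input at a value $u_k$ on $[kh,(k+1)h)$. Variation of constants gives the exact recursion
\begin{equation}\label{eq:discrete}
x_{k+1}=A'x_k+B'u_k+w_k,\qquad A'=e^{Ah},\qquad B'=\Big[\int_0^h e^{At}dt\Big]B .
\end{equation}
The vectors $w_k=\int_0^h e^{A(h-t)}dW_{kh+t}$ are independent with law $\mathcal{N}(0,\Sigma)$, where $\Sigma=\int_0^h e^{At}e^{A^\T t}dt$.

\paragraph{Other Notations}
We write $\|M\|$ for the spectral norm and $|M|$ for the Frobenius norm, which for a vector is the Euclidean norm. Thus $\|M\|\le|M|$. The pseudoinverse of $M$ is $M^\dagger$, and $P_M=M(M^\T M)^\dagger M^\T$ is the orthogonal projection onto its column space. Integrals over matrices use Lebesgue measure on the entries.

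\section{The System Identification Method}

We first recall the algorithm of~\cite{zlz} and state the theorem. We then state the two lemmas behind our proof.

\subsection{Algorithm and Upper Bound}

\begin{assumption}[Assumptions for Algorithm~\ref{alg} and Theorem~\ref{thm:main}, as in~\cite{zlz}]\label{ass}
\leavevmode
\begin{enumerate}
\item $\alpha(A)<0$.
\item Bounds $\kappa_A\ge\|A\|$ and $\kappa_B\ge\|B\|$ are given.
\item $h=1/(15\kappa_A)$.
\end{enumerate}
\end{assumption}

With $n=\lceil T/h\rceil$, the algorithm regresses the next state on the current state, and then the residual on the input:
\begin{equation}\label{eq:ls}
\widetilde A^\T=\Big[\sum_{k=0}^{n-1}x_kx_k^\T\Big]^\dagger\sum_{k=0}^{n-1}x_kx_{k+1}^\T,\qquad
\widetilde B^\T=\Big[\sum_{k=0}^{n-1}u_ku_k^\T\Big]^\dagger\sum_{k=0}^{n-1}u_k(x_{k+1}-\widetilde Ax_k)^\T .
\end{equation}
It returns to continuous time through
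\begin{equation}\label{eq:recover}
\hat A=\frac1h\sum_{j\ge1}\frac{(-1)^{j-1}}{j}(\widetilde A-I)^j,\qquad
\hat B=\Big[\int_0^h e^{\hat At}dt\Big]^{-1}\widetilde B .
\end{equation}

\begin{algorithm}[h]
\caption{Identification from one trajectory \cite[Algorithm~1]{zlz}}\label{alg}
\begin{algorithmic}
\STATE Draw $u_0,\dots,u_{n-1}\sim\mathcal{N}(0,I_p)$, independently of each other and of $W$.
\STATE Apply $u_k$ on $[kh,(k+1)h)$ and record $x_0,\dots,x_n$.
\STATE Return $(\hat A,\hat B)$ given by~\eqref{eq:ls} and~\eqref{eq:recover}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:main}
Under Assumption~\ref{ass}, the output of Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] There is a constant $C$, bounded by a universal polynomial in $|\alpha(A)|^{-1},\kappa_A,\kappa_B,d,p$, such that for every $\delta\in(0,\frac12)$ and every $T\ge C(|X_0|^2+\log^2(1/\delta))$, with probability at least $1-\delta$,
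\[
\|\hat A-A\|,\ \|\hat B-B\|\le C\sqrt{\frac{\log(1/\delta)}{T}} .
\]
\item[(b)] More precisely, let $\delta\in(0,1)$, $\beta=1+h\kappa_B^2$, $D=d(d+p)$ and
\[
R=4\beta D\Big(\frac{90\kappa_A}{|\alpha(A)|}\Big)^{2d}\Big(1+\frac{|X_0|^2}{T}\Big),\qquad L=2D\log\frac{10DR}{\delta}.
\]
If $T\ge6400\,h\beta L$, then with probability at least $1-\delta$ the estimates~\eqref{eq:recover} are well defined and
\[
\|\hat A-A\|\le60\sqrt{\frac{\beta L}{hT}},\qquad \|\hat B-B\|\le100\,\beta\sqrt{\frac LT}.
\]
\end{enumerate}
\end{theorem}

Part (a) is \cite[Theorem~2]{zlz}. The dependence of $C$ on $d$ and $p$ is suppressed in that statement and appears in its proof \cite[Appendix~A.4]{zlz}. We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}.

\subsection{Key Lemmas}

The first lemma is the only tail bound in the paper.

\begin{lemma}[Least squares]\label{lem:ls}
Let $(\F_k)_{k\ge0}$ be a filtration, let $z_k\in\R^q$ be $\F_k$-measurable, and let $\eta_k\in\R^d$ be $\F_{k+1}$-measurable. Suppose that, given $\F_k$, the pair $(\eta_k,z_{k+1})$ is jointly Gaussian with
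\[
\E[\eta_k\mid\F_k]=0,\qquad \Cov(\eta_k\mid\F_k)\preceq\tfrac14I,\qquad \Cov(z_{k+1}\mid\F_k)\succeq I .
\]
Let $Z$ and $H$ have rows $z_k^\T$ and $\eta_k^\T$ for $0\le k<n$. Put $r=qd$, and suppose that $n\ge8r$ and $\E|Z|^2\le nR$ for some $R\ge1$. Then for $\delta\in(0,1)$, with probability at least $1-\delta$, all $\Theta\in\R^{q\times d}$ simultaneously satisfy
\begin{equation}\label{eq:key}
|P_ZH|^2+\frac n8\log\big(1+|\Theta|^2\big)\le2\,|Z\Theta-P_ZH|^2+2r\log\frac{5rR}{\delta}.
\end{equation}
\end{lemma}

In a regression with design $Z$ and noise $H$, the least squares error $\Theta$ solves $Z\Theta=P_ZH$. The first term on the right of~\eqref{eq:key} then vanishes. What remains says that the prediction error $|Z\Theta|$ is $\mathcal{O}(1)$ and the parameter error $|\Theta|$ is $\mathcal{O}(n^{-1/2})$. This handles $\widetilde A$. The error of $\widetilde B$ solves its own equation up to the prediction error of $\widetilde A$, which has just been bounded. So the same lemma handles $\widetilde B$.

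The idea of the proof, given in Appendix~\ref{app:ls}, is as follows. Let $f(\Theta)=|H|^2-|H-Z\Theta|^2$ be the gain in squared loss from moving the true parameter by $\Theta$, and let $\phi(\Theta)=(1+|\Theta|^2)^{n/8}$. Conditioning one step at a time gives $\E e^{f(\Theta)}\le\phi(\Theta)^{-2}$. Hence $\int e^f\phi$ has mean at most $\int\phi^{-1}$, which is of order $n^{-r/2}$. On the other hand, $e^f$ dominates a Gaussian bump of width about $n^{-1/2}$ around any $\Theta$ that fits the data. As $\phi$ is convex, the integral is at least of order $\phi(\Theta)\,n^{-r/2}$. The powers of $n$ cancel, so $\phi(\Theta)$ is bounded and no factor $\log n$ appears.

The second lemma is deterministic and plays the role of \cite[Lemma~3]{zlz}. It is proved in Appendix~\ref{app:recover} by writing both formulas in~\eqref{eq:recover} with one power series.

\begin{lemma}[Return to continuous time]\label{lem:recover}
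If $\|Ah\|\le\frac1{15}$ and $\|\widetilde A-A'\|\le\epsilon\le\frac14$, then $\hat A$ and $\hat B$ are well defined and
\[
h\|\hat A-A\|\le3\epsilon,\qquad h\|\hat B-B\|\le2\|\widetilde B-B'\|+2\epsilon\|B'\| .
\]
\end{lemma}

\begin{remark}[The Role of Stability]
Stability serves only to bound $\E|Z|^2$, which enters~\eqref{eq:key} through a logarithm. In particular we do not need $\|A'\|<1$. That condition is used in \cite[Appendix~A.4]{zlz}, but it does not follow from Assumption~\ref{ass}. For example, with $A=\big(\begin{smallmatrix}-1&4\\0&-1\end{smallmatrix}\big)$, $\kappa_A=5$ and $v=(1,1)^\T/\sqrt2$, one has $v^\T A'v=e^{-h}(1+2h)>1$. Our proof covers such matrices.
\end{remark}

\section{Conclusions, Limitations and Future Directions}

The identification theorem of~\cite{zlz} follows from one least squares inequality, used twice, and two short matrix estimates. We have not revisited the lower bound, the multi-trajectory result or the regret bound of that paper.

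We have not optimized the numerical constants or the dependence on the dimension. For long trajectories, the discrete-time bounds of~\cite{jedra,zhoutu} are sharper in $d$. We also use that the noise is Gaussian, as it is in the model of~\cite{zlz}. This is needed only in the first step of the proof of Lemma~\ref{lem:ls}, so an extension to other noise laws would require a substitute for that step.

\appendix

\section{Proofs for System Identification}

\subsection{Matrix Exponential}

We begin with a crude bound on the powers of $A'=e^{Ah}$. Note that $|\alpha(A)|\le\|A\|\le\kappa_A$.

\begin{lemma}\label{lem:powers}
Under Assumption~\ref{ass}, $K:=\sum_{j\ge0}|(A')^j|^2\le d\,(90\kappa_A/|\alpha(A)|)^{2d}$.
\end{lemma}

\begin{proof}
The spectral radius $\rho=e^{\alpha(A)h}$ of $A'$ satisfies $1-\rho\ge|\alpha(A)|h/2=|\alpha(A)|/(30\kappa_A)$. For $\zeta$ on the unit circle, the matrix $M=I-\zeta A'$ has $\|M\|\le3$ and $|\det M|\ge(1-\rho)^d$. Since $|\det M|$ is the product of the singular values,
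\[
\|M^{-1}\|\le\|M\|^{d-1}/|\det M|\le(90\kappa_A/|\alpha(A)|)^d .
\]
By Parseval's identity for $M^{-1}=\sum_{j\ge0}\zeta^j(A')^j$, the number $K$ is the average of $|M^{-1}|^2$ over the circle, and $|M^{-1}|^2\le d\|M^{-1}\|^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ls}}\label{app:ls}

Define
\[
f(\Theta)=|H|^2-|H-Z\Theta|^2,\qquad \phi(\Theta)=(1+|\Theta|^2)^{n/8},\qquad J=\int_{\R^{q\times d}}e^{f(\Theta)}\phi(\Theta)\,d\Theta .
\]

\paragraph{A Fixed Parameter}
Let $(y,s)\in\R\times\R^d$ be jointly Gaussian, with any mean and with $\Cov(s)=V$. For fixed $g\in\R^d$, the formula for the Gaussian moment generating function gives $|\E e^{y+i\langle g,s\rangle}|=e^{-g^\T Vg/2}\,\E e^y$. Averaging over $g\sim\mathcal{N}(0,I_d)$, we get
\begin{equation}\label{eq:gauss}
\E e^{y-|s|^2/2}=\E_g\,\E e^{y+i\langle g,s\rangle}\le\frac{\E e^y}{\sqrt{\det(I+V)}}\le\frac{\E e^y}{\sqrt{1+\tr V}} .
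\end{equation}
Now fix $\Theta$, and put $s_k=\Theta^\T z_k$ and $y_k=2\langle s_k,\eta_k\rangle-\frac12|s_k|^2$. Then
\[
f(\Theta)=\sum_{k=0}^{n-1}\big(y_k-\tfrac12|s_k|^2\big)\le\sum_{k=0}^{n-2}\big(y_k-\tfrac12|s_{k+1}|^2\big)+y_{n-1}.
\]
Given $\F_k$, the pair $(y_k,s_{k+1})$ is jointly Gaussian. The variable $y_k$ has mean $-\frac12|s_k|^2$ and variance at most $|s_k|^2$, so $\E[e^{y_k}\mid\F_k]\le1$. The covariance of $s_{k+1}$ has trace at least $|\Theta|^2$. By~\eqref{eq:gauss},
\[
\E\big[e^{y_k-|s_{k+1}|^2/2}\mid\F_k\big]\le(1+|\Theta|^2)^{-1/2}.
\]
Since $(y_k,s_{k+1})$ is $\F_{k+1}$-measurable, conditioning on $\F_{n-1},\dots,\F_0$ in turn gives
\begin{equation}\label{eq:fixed}
\E e^{f(\Theta)}\le(1+|\Theta|^2)^{-(n-1)/2}\le\phi(\Theta)^{-2}.
\end{equation}

\paragraph{Upper Bound of $J$}
Let $\theta_1,\dots,\theta_r$ be the entries of $\Theta$. Since $n\ge8r$, Bernoulli's inequality gives $\phi(\Theta)\ge\prod_j(1+\theta_j^2)^{n/(8r)}\ge\prod_j(1+\frac n{8r}\theta_j^2)$. By Tonelli's theorem and~\eqref{eq:fixed},
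\[
\E J\le\int\frac{d\Theta}{\phi(\Theta)}\le\Big(\int_\R\frac{d\theta}{1+\frac n{8r}\theta^2}\Big)^r=\Big(\frac{8\pi^2r}{n}\Big)^{r/2}.
\]
Markov's inequality, applied to $J$ and to $|Z|^2$, shows that with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
J\le\frac2\delta\Big(\frac{8\pi^2r}{n}\Big)^{r/2}\qquad\text{and}\qquad|Z|^2\le\frac{2nR}{\delta}.
\end{equation}

\paragraph{Lower Bound of $J$}
Assume~\eqref{eq:event}, take any $\Theta$, and write $b=|P_ZH|^2-2|Z\Theta-P_ZH|^2$. By Pythagoras' theorem, for every $Y\in\R^{q\times d}$,
\[
f(\Theta+Y)=|P_ZH|^2-|Z\Theta-P_ZH+ZY|^2\ge b-2|ZY|^2\ge b-\frac{4nR}{\delta}|Y|^2 .
\]
The function $\phi$ is convex because $n\ge8$. Jensen's inequality for a centered Gaussian $Y$ therefore yields
\[
J\ge e^b\int\phi(\Theta+Y)\,e^{-4nR|Y|^2/\delta}\,dY\ge e^b\,\phi(\Theta)\Big(\frac{\pi\delta}{4nR}\Big)^{r/2}.
\]
Compare this with~\eqref{eq:event}. With $a=rR/\delta\ge1$, we obtain
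\[
e^b\phi(\Theta)\le\frac2\delta(32\pi a)^{r/2}\le(2a)^r(11a)^r\le(5a)^{2r}.
\]
Taking logarithms gives~\eqref{eq:key}. \qed

\subsection{Proof of Lemma~\ref{lem:recover}}\label{app:recover}

Put $E=A'-I$ and $\widetilde E=\widetilde A-I$. Then $\|E\|\le e^{1/15}-1<\frac14$ and $\|\widetilde E\|\le\frac12$. On the open unit disc, the series $\psi(\zeta)=\sum_{j\ge0}(-\zeta)^j/(j+1)$ satisfies
\[
\psi(\zeta)\,\zeta=\log(1+\zeta),\qquad \psi(\zeta)\int_0^1e^{t\log(1+\zeta)}dt=1 .
\]
These identities of analytic functions also hold for matrices of norm less than one. So the series in~\eqref{eq:recover} converges, and the integral there has inverse $\psi(\widetilde E)/h$. The same identities apply to $E$, and $\log(I+E)=Ah$ because $\|Ah\|<\log2$. Hence
\[
h\hat A=\psi(\widetilde E)\widetilde E,\qquad h\hat B=\psi(\widetilde E)\widetilde B,\qquad hA=\psi(E)E,\qquad hB=\psi(E)B' .
\]
Telescoping gives $\|\widetilde E^j-E^j\|\le j2^{1-j}\epsilon$, so $\|\psi(\widetilde E)-\psi(E)\|\le2\epsilon$. Also $\|\psi(\widetilde E)\|\le2$. For any two matrices $M,\widetilde M$ of the same size with $d$ rows, it follows that
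\[
\|\psi(\widetilde E)\widetilde M-\psi(E)M\|\le2\|\widetilde M-M\|+2\epsilon\|M\| .
\]
Take $(M,\widetilde M)=(E,\widetilde E)$ and then $(M,\widetilde M)=(B',\widetilde B)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove (b) first. Its hypothesis gives $n\ge6400\beta L\ge8D$. We may suppose that the inputs and the recursion~\eqref{eq:discrete} continue for all $k\ge0$. Let $\bX,\bU,\bW$ have rows $x_k^\T,u_k^\T,w_k^\T$ for $0\le k<n$, and put $\Delta_A=(\widetilde A-A')^\T$ and $\Delta_B=(\widetilde B-B')^\T$. Substituting~\eqref{eq:discrete} into~\eqref{eq:ls} gives, whatever the ranks of $\bX$ and $\bU$,
\begin{equation}\label{eq:normal}
\bX\Delta_A=P_{\bX}\big(\bU(B')^\T+\bW\big),\qquad \bU\Delta_B=P_{\bU}\big(\bW-\bX\Delta_A\big).
\end{equation}

\paragraph{Second Moments}
Let $\tau^2=h/2$ and $\sigma^2=2h\beta$. For $0\le t\le h$, the singular values of $e^{At}$ lie in $[e^{-1/15},e^{1/15}]$. Hence $\frac h2I\preceq\Sigma\preceq2hI$ and $\|B'\|^2\le2h^2\kappa_B^2\le\sigma^2$, so that
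\begin{equation}\label{eq:cov}
\tau^2I\preceq\Cov(B'u_k+w_k)\preceq\sigma^2I,\qquad \Cov(w_k)\preceq\sigma^2I .
\end{equation}
Unrolling~\eqref{eq:discrete} gives $\E|x_k|^2\le|(A')^k|^2|X_0|^2+\sigma^2K$. By Lemma~\ref{lem:powers} and $1/h\le n/T$,
\begin{equation}\label{eq:moment}
\E|\bX/\tau|^2\le K\big(2|X_0|^2/h+4\beta n\big)\le nR,\qquad \E|\bU|^2=np\le nR .
\end{equation}
We now apply Lemma~\ref{lem:ls} twice, each time with failure probability $\delta/2$. Its covariance and moment hypotheses are supplied by~\eqref{eq:cov} and~\eqref{eq:moment}. Both times $r\le D$, so the last term of~\eqref{eq:key} is at most $L$.

\paragraph{Error of $\widetilde A$}
Take $z_k=x_k/\tau$ and $\eta_k=(B'u_k+w_k)/(2\sigma)$, with $\F_k$ generated by $(u_j,w_j)_{j<k}$. Given $\F_k$, both $\eta_k$ and $z_{k+1}$ are affine in the Gaussian vector $(u_k,w_k)$. By~\eqref{eq:normal}, the matrix $\Theta_A=\tau\Delta_A/(2\sigma)$ satisfies $Z\Theta_A=P_ZH$. Thus~\eqref{eq:key} gives
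\begin{equation}\label{eq:errA}
\frac{|\bX\Delta_A|^2}{4\sigma^2}+\frac n8\log(1+|\Theta_A|^2)\le L .
\end{equation}

\paragraph{Error of $\widetilde B$}
Take $z_k=u_k$ and $\eta_k=w_k/(2\sigma)$, with $\F_k$ generated by $u_k$ and $(u_j,w_j)_{j<k}$. The Gaussian pair $(\eta_k,z_{k+1})$ is independent of $\F_k$. By~\eqref{eq:normal}, the matrix $\Theta_B=\Delta_B/(2\sigma)$ satisfies $Z\Theta_B-P_ZH=-P_{\bU}\bX\Delta_A/(2\sigma)$, whose squared Frobenius norm is at most $L$ by~\eqref{eq:errA}. Thus~\eqref{eq:key} gives
\begin{equation}\label{eq:errB}
\frac n8\log(1+|\Theta_B|^2)\le3L .
\end{equation}

\paragraph{Proof of Part (b)}
With probability at least $1-\delta$, both~\eqref{eq:errA} and~\eqref{eq:errB} hold. Since $24L\le n$ and $e^t-1\le2t$ on $[0,1]$, they imply $|\Theta_A|^2\le16L/n$ and $|\Theta_B|^2\le48L/n$. Put $\epsilon=20\sqrt{\beta L/n}$, so that $\epsilon\le\frac14$. Then
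\[
|\Delta_A|^2=16\beta|\Theta_A|^2\le\epsilon^2,\qquad |\Delta_B|^2=8h\beta|\Theta_B|^2\le h\epsilon^2 .
\]
Lemma~\ref{lem:recover} and $nh\ge T$ now give
\[
\|\hat A-A\|\le\frac{3\epsilon}h\le60\sqrt{\frac{\beta L}{hT}},\qquad
\|\hat B-B\|\le\frac{2(\sqrt h+\sigma)\epsilon}{h}\le5\epsilon\sqrt{\frac\beta h}\le100\,\beta\sqrt{\frac LT}.
\]

\paragraph{Proof of Part (a)}
Set
\[
\Lambda=2D\Big[1+2\log(80\beta D^2)+4d\log\frac{90\kappa_A}{|\alpha(A)|}\Big],\qquad C=12800\,(h+h^{-1})\,\beta\Lambda .
\]
Since $h\le|\alpha(A)|^{-1}$ and $h^{-1}=15\kappa_A$, this $C$ is bounded by a universal polynomial in $|\alpha(A)|^{-1},\kappa_A,\kappa_B,d,p$. Let $\delta<\frac12$ and $T\ge C(|X_0|^2+\log^2(1/\delta))$. Then $|X_0|^2\le T$ and $2\log(1/\delta)\ge1$. Therefore
\[
L\le\Lambda\log(1/\delta),\qquad T\ge\tfrac12C\log(1/\delta)\ge6400\,h\beta L .
\]
So (b) applies, and both of its bounds are at most $C\sqrt{\log(1/\delta)/T}$. \qed

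\end{document}
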